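# The Price of Layer-wise Training in Algorithm Unfolding for MMV Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Convergence theorems for unfolded thresholding algorithms show that good parameters exist. We ask whether layer-wise training finds them. We consider Analytical LBISTA (ALBISTA) with bounded step sizes for the noiseless multiple measurement vector (MMV) problem. Signal rows are active with probability $\rho<1/2$ and standard Gaussian if active. The sensing matrix has sampling ratio $\delta$ and an incoherent row space, which includes Gaussian matrices and convolutions with a random spectrum. The dimension and the number of measurement vectors tend to infinity before the depth does. We prove that layer-wise training has a sharp threshold at $\delta=2\rho-\rho^2$. Above it, minimizing the loss in each layer gives linear convergence. Below it, all local minimizers stay above an explicit error floor at every depth. In contrast, global minimizers of the end-to-end loss for the same network have vanishing error for all $\delta>\rho$, which is the information-theoretic limit. Layer-wise training therefore costs a factor $2-\rho$ in measurements. We then show that one additional scalar per layer removes this loss. In the limit considered, one training sample suffices for all these results. For problems of fixed size with pseudoinverse weights, we also relate layer-wise training to $\ell_{2,1}$-minimization and, under the null space property, prove an exponential gap in convergence speed.*

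## 1 Introduction

This paper studies how the training procedure limits an unfolded network. Gregor and LeCun [2] proposed to treat the iterations of the iterative shrinkage thresholding algorithm (ISTA) as trainable layers. Chen et al. [3] proved that suitable parameters give linear convergence under a coherence condition. Liu et al. [4] showed that the weight matrix in this guarantee can be computed without data, leaving one threshold and one step size per layer. Hauffen, Jung and Mücke [1] extended this approach to block-sparse and MMV problems. They train the resulting network, ALBISTA, one layer at a time, with all earlier layers frozen.

These convergence theorems do not say which parameters training returns. Scarlett et al. [5] list it as an open challenge to determine whether training finds good weights or has provable limitations. There are generalization bounds [6] and local optimization guarantees for smoothed networks [7]. Closest to our question, Karan et al. [8] prove that layer-wise training of unfolded approximate message passing (AMP) learns the Bayes denoisers. For AMP, the best denoiser for the current layer is also best for all later layers.

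We show that ALBISTA behaves differently. The following table gives the critical sampling ratio above which the error tends to zero with the depth. It refers to noiseless Bernoulli–Gaussian signals with activity $\rho<1/2$, incoherent matrices and many measurement vectors (Assumptions 1 and 2), and to global minimization of the respective training losses.

| Network | Training | Critical sampling ratio |
|---|---|---|
| ALBISTA | layer-wise | $2\rho-\rho^2$ (Theorems 1, 2) |
| ALBISTA | end-to-end | $\rho$ (Theorem 3) |
| ALBISTA with a scalar gain | layer-wise | $\rho$ (Theorem 4) |

The gap has a simple cause. Below $2\rho-\rho^2$, an accurate network must pass through iterates with larger $\ell_{2,1}$-norm than the signal. A threshold fitted to the current loss never allows this.

The value $2\rho-\rho^2$ is the known transition of block soft thresholding for long blocks. Donoho, Johnstone and Montanari [9] also showed that James–Stein shrinkage in AMP moves this transition to $\rho$. Our contribution is that both values occur for one network with one activation function, depending only on how it is trained. Scalar gains were used in learned AMP [10], and Wu et al. [11] introduced gain gates because learned ISTA underestimates magnitudes. Theorem 4 determines their effect on the threshold in our setting.

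### 1.1 MMV Problems and Joint Sparsity

We observe
$$Y=KX^*,\qquad K\in\mathbb R^{m\times n},\quad X^*\in\mathbb R^{n\times d},$$
where many rows $X^*[i]$ vanish. After vectorization this is a block-sparse problem with matrix $K\otimes I_d$. We write $\|X\|_{2,1}=\sum_i\|X[i]\|_2$. The standard convex decoder is
$$\min\|X\|_{2,1}\quad\text{subject to}\quad KX=Y.\tag{1}$$
The proximal map of $\alpha\|\cdot\|_{2,1}$ is block soft thresholding,
$$\eta_\alpha(X)[i]=\big(1-\alpha/\|X[i]\|_2\big)_+X[i],$$
with zero rows mapped to zero. Throughout, $P=K^+K$ is the projection onto the row space of $K$, and $Q=I-P$.

## 2 Analytical LBISTA and Its Training

### 2.1 The Network

We use the closed-form analytical weight matrix of [1], given by $B^T=\operatorname{diag}(P_{11},\dots,P_{nn})^{-1}K^+$. Starting from $X^{(0)}=0$, the network computes
$$X^{(k)}=\beta_k\,\eta_{\alpha_k}\Big(X^{(k-1)}-\gamma_kB^T\big(KX^{(k-1)}-Y\big)\Big),\qquad k=1,\dots,L.\tag{2}$$
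Here $\alpha_k\ge0$ and $\gamma_k\in[0,\Gamma]$, where $\Gamma\ge2$ is arbitrary but fixed. For **ALBISTA** we set $\beta_k=1$. For **ALBISTA with gain**, $\beta_k\in[1,2]$ is trainable as well. We collect the parameters in $\theta$.

### 2.2 Learning

Let $n_{\rm train}\ge1$ independent training signals be given. The $k$th training loss is the average of $\|X^{(k)}-X^*\|_F^2$ over these signals.

**Definition 1.**

- *Layer-wise training* chooses, for $k=1,\dots,L$, the parameters of layer $k$ as a global minimizer of the $k$th training loss. Earlier layers are kept fixed.
- *Local layer-wise training* only requires that each $\alpha_k$ is a local minimizer of the $k$th training loss when the other parameters are fixed. The step sizes are arbitrary in $[0,\Gamma]$.
- *End-to-end training* chooses a global minimizer of the $L$th training loss over all parameters.

Ties may be broken arbitrarily. Each stage of layer-wise training is a problem in two or three variables. Local layer-wise training includes the procedure of [1] whenever its optimizer ends in a local minimum. It does not include schemes that fine-tune earlier layers, such as those in [3, 10].

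**Lemma 1 (no overshoot).** *After local layer-wise training of ALBISTA, the training average of $\|X^{(k)}\|_{2,1}$ is at most that of $\|X^*\|_{2,1}$, for every $k$.*

*Proof.* For one signal, the right derivative of $\|X^{(k)}-X^*\|_F^2$ with respect to $\alpha_k$ is
$$-2\sum_{i:\,X^{(k)}[i]\ne0}\Big\langle X^{(k)}[i]-X^*[i],\frac{X^{(k)}[i]}{\|X^{(k)}[i]\|_2}\Big\rangle\le2\big(\|X^*\|_{2,1}-\|X^{(k)}\|_{2,1}\big).$$
At a local minimizer, the training average of the left side is nonnegative. ∎

## 3 Recovery Thresholds for Many Measurement Vectors

We consider a sequence of problems with $n\to\infty$.

**Assumption 1.** The matrices $K$ are deterministic, and for some $\delta\in(0,1)$,
$$\max_{i,j}|(P-\delta I)_{ij}|\to0 .$$

This implies $\operatorname{rank}(K)/n\to\delta$. It asks that the leverage scores $P_{ii}$ are asymptotically equal and that the cross coherence of $B$ and $K$ tends to zero, at any rate. The following examples include both types of matrices used in [1].

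- *Unit-norm tight frames* with $m/n\to\delta$ and vanishing coherence satisfy it, because $P=\frac mnK^TK$.
- *Gaussian matrices* with $m/n\to\delta$ satisfy it almost surely. For a unit vector $v$, the variable $v^TPv$ has law $\mathrm{Beta}(m/2,(n-m)/2)$, so polarization and a union bound apply. Normalizing the columns changes $P$ by $o(1)$ in operator norm.
- *Circular convolutions* that retain each frequency pair independently with probability $\delta$ satisfy it almost surely. This follows from Hoeffding's inequality for the entries of $P$.

**Assumption 2.** Training and test signals have the form $X^*=SG$. Here $S=\operatorname{diag}(\varepsilon_i)$ has independent Bernoulli$(\rho)$ entries with $0<\rho<1/2$, and $G\in\mathbb R^{n\times d}$ is an independent standard Gaussian matrix. The number $d$ tends to infinity with $n$, arbitrarily slowly.

This is the signal distribution of the experiments in [1]. We measure the error on a new signal by
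$$R_L(\theta)=\frac{\mathbb E\|X^{(L)}-X^*\|_F^2}{\rho nd}.$$
For trained parameters $\hat\theta$, the value $R_L(\hat\theta)$ depends on the training set. Below, $o_{\mathbb P}(1)$ tends to zero in probability as $n\to\infty$ with $L$ fixed. The number $n_{\rm train}$ is arbitrary. It may equal one or grow with $n$.

If $\delta<\rho$, no estimator succeeds. Indeed, given $S$, the component of the active rows in the kernel of the active columns of $K$ is independent of $Y$. Every estimator therefore has normalized error at least $1-\delta/\rho-o(1)$.

We put
$$\Delta=2\rho-\rho^2,\qquad g(t)=\sqrt{\delta(1-t)}-\sqrt{t(1-\delta)} .$$
Note that $g(t)$ has the sign of $\delta-t$.

### 3.1 Upper and Lower Bound for Layer-wise Training

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\delta>\Delta$. For every $L$, layer-wise training of ALBISTA gives*
$$R_L(\hat\theta)\le\big(1-g(\Delta)^2\big)^L+o_{\mathbb P}(1).$$

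This is a guarantee for the parameters that training returns, with a number of active rows proportional to $n$. The next theorem shows that the condition on $\delta$ is sharp.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\rho\le\delta<\Delta$. For every $L$, local layer-wise training of ALBISTA gives*
$$R_L(\hat\theta)\ge g(\Delta)^2/\rho-o_{\mathbb P}(1).$$

The floor does not depend on $L$, $\Gamma$ or $n_{\rm train}$. For example, it exceeds $0.08$ for $\rho=0.1$ and $\delta=1/8$. The proofs are in Appendices C and D.

### 3.2 End-to-End Training

The floor is not a limitation of the architecture.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\delta>\rho$. There are numbers $r_L$, depending only on $L,\delta,\rho,\Gamma$, such that $r_L\to0$ as $L\to\infty$ and end-to-end training of ALBISTA gives*
$$R_L(\hat\theta)=r_L+o_{\mathbb P}(1).$$

For $\rho<\delta<\Delta$, Theorems 2 and 3 concern the same network, parameter set and training data. The proof in Appendix E constructs a network that first amplifies its input by a large factor. It then applies a polynomial approximation of an inverse on the support, and shrinks to the correct scale in the last layer. We do not claim a rate for $r_L$, or that gradient descent finds such parameters.

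### 3.3 Layer-wise Training with a Gain

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\delta>\rho$, and put $q=\frac{\rho(1-\delta)}{\delta(1-\rho)}<1$. For every $L$, layer-wise training of ALBISTA with gain gives*
$$R_L(\hat\theta)\le\big(1-(1-q)g(\rho)^2\big)^L+o_{\mathbb P}(1).$$

The proof is in Appendix F. Three scalars per layer, fitted greedily to one training signal, thus give linear convergence at every sampling ratio above the information-theoretic limit. Since $\beta\eta_\alpha(Z)=\eta_{\beta\alpha}(\beta Z)$, this layer is a special case of untied LBISTA in [1].

## 4 The Limiting Network

Theorems 1–4 are proved through an explicit network on $\ell^2$, with standard basis $u_0,u_1,\dots$ The vector $u_0$ represents the signal.

**Definition 2.** Let $\mathsf P$ be the orthogonal projection onto the closed span of
$$\sqrt\delta\,u_{2j}+\sqrt{1-\delta}\,u_{2j+1},\qquad j\ge0.$$
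Let $\mathsf S$ be the orthogonal projection onto the closed span of $u_0$ and
$$\sqrt\rho\,u_{2j-1}+\sqrt{1-\rho}\,u_{2j},\qquad j\ge1.$$
Put $\mathsf Q=I-\mathsf P$, $\mathsf S^\perp=I-\mathsf S$, $c=\sqrt{(1-\rho)/\rho}>1$, and
$$\|x\|_*=\|\mathsf Sx\|+c\|\mathsf S^\perp x\|.$$
The proximal map of $a\|\cdot\|_*$ is
$$T_ax=\Big(1-\frac a{\|\mathsf Sx\|}\Big)_+\mathsf Sx+\Big(1-\frac{ac}{\|\mathsf S^\perp x\|}\Big)_+\mathsf S^\perp x .$$
With $a_k=\alpha_k/\sqrt d$ and $\omega_k=\gamma_k/\delta$, the *limiting network* is
$$x^{(0)}=0,\qquad x^{(k)}=\beta_kT_{a_k}\big(x^{(k-1)}-\omega_k\mathsf P(x^{(k-1)}-u_0)\big).\tag{3}$$

The pair $(\mathsf P,\mathsf S)$ comes from the standard model of two free projections [12]. Its spectral law is known to describe random subsets of many incoherent frames [13, 14]. We also need the norms of individual rows, so we give a direct proof.

**Theorem 5.** *Under Assumptions 1 and 2, for every fixed $k$,*
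$$\mathbb E\sup_\theta\bigg|\frac{\|X^{(k)}-X^*\|_F^2}{\rho nd}-\|x^{(k)}-u_0\|^2\bigg|\to0,\qquad
\mathbb E\sup_\theta\bigg|\frac{\|X^{(k)}\|_{2,1}}{\rho n\sqrt d}-\|x^{(k)}\|_*\bigg|\to0 .$$

The proof is in Appendix A.

**Transfer to trained networks.** By the triangle inequality, this uniform convergence also holds for test errors and for averages over training sets of any size. Moreover, $\|X^*\|_{2,1}/(\rho n\sqrt d)\to1$ in $L^1$.

For fixed $L$, the arguments of $T_{a_k}$ in (3) are uniformly bounded. Truncating the $a_k$ at a large constant therefore changes no iterate of (3). The truncated parameters form a compact set on which (3) is continuous. Along any sequence of training sets whose approximation errors tend to zero, every limit point of the trained parameters thus has the following property.

- For layer-wise training, each layer minimizes $\|x^{(k)}-u_0\|$ given the earlier layers.
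- For local layer-wise training of ALBISTA, $\|x^{(k)}\|_*\le1$ for all $k$, by Lemma 1.
- For end-to-end training, the parameters minimize $\|x^{(L)}-u_0\|$.

Along the corresponding subsequence, the test error converges to $\|x^{(L)}-u_0\|^2$. The approximation errors tend to zero in probability, so it suffices to prove Theorems 1–4 for (3).

We will use two geometric facts, proved in Appendix B.

**Lemma 2.** *Let $e\in\ell^2$.*

*(a) If $\mathsf S^\perp e=0$, then $\|\mathsf Pe\|\ge g(\rho)\|e\|$.*

*(b) If $c\|\mathsf S^\perp e\|\le|e_0|$, then $\|\mathsf Pe\|\ge g(\Delta)\|e\|$.*

Call $z$ *separated* if $\|\mathsf S^\perp z\|<c\|\mathsf Sz\|$. In the original network this means that the active rows are longer than the inactive ones.

**Lemma 3.** *(a) If $z$ is separated and $\vartheta\in[0,1]$, then for some $a\ge0$ the vector $T_az$ is a positive multiple of $\mathsf Sz+\vartheta\mathsf S^\perp z$.*

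*(b) Let $x=\mathsf Sx\ne0$ and $\|z-x\|^2\le(1-t)\|x\|^2$ with $0<t\le1$. Then $\mathsf Sz\ne0$ and $\|\mathsf S^\perp z\|^2\le\frac{1-t}t\|\mathsf Sz\|^2$. In particular, $z$ is separated if $t>\rho$.*

## 5 Problems of Fixed Size

The link between layer-wise training and the convex program (1) persists when the depth tends to infinity at fixed size.

In this section $K$ and $d\ge1$ are arbitrary. We use (2) with $\beta_k=1$ and $B^T=K^+$. Up to a scalar, this is the analytical weight matrix whenever $P$ has constant diagonal, for example for every circular convolution. Let $X^*=SG$ with $G$ as before and an arbitrary independent random support. We assume that $QX^*\ne0$ with positive probability.

The matrix $K$ has the *null space property of order $s$* if $\|H_J\|_{2,1}<\|H_{J^c}\|_{2,1}$ for all row sets with $|J|\le s$ and all $H\ne0$ with $KH=0$. The coherence condition in Theorem 1 of [1] implies this property.

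**Theorem 6.** *In this setting, let each layer globally minimize the expected loss $\mathcal R_k=\mathbb E\|X^{(k)}-X^*\|_F^2$, with earlier layers fixed.*

*(a) If $X^*$ is almost surely the unique solution of (1), then $\mathbb E\|X^{(k)}-X^*\|_F\to0$.*

*(b) If $\mathbb E\|X^{(k)}-X^*\|_F\to0$, then $X^*$ is almost surely a solution of (1).*

*(c) Suppose that at most $s$ rows are active and $K$ has the null space property of order $s$. Then $\sum_k\mathcal R_k=\infty$. In contrast, the smallest expected loss of a network of depth $L$ is at most $Ce^{-L/C}$, with $C$ independent of $L$.*

In the situation of (c), layer-wise training converges, but not at rate $O(L^{-1-\epsilon})$ for any $\epsilon>0$. The cause is rare signals of large norm. Their contribution vanishes in the order of limits used for Theorem 1. The proof is in Appendix G.

## 6 Conclusion

For noiseless Bernoulli–Gaussian MMV problems with incoherent matrices and many measurement vectors, we determined the recovery threshold of trained ALBISTA. Layer-wise training stops at the threshold of the convex relaxation. End-to-end minimization reaches the information-theoretic limit, and so does layer-wise training with one additional scalar per layer.

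The sharp thresholds use equal row variances and $d\to\infty$. We have not treated noise, unequal variances, learned weight matrices or fine-tuning of earlier layers.

# Appendices

## A Proof of Theorem 5

**Step 1: alternating products have small entries.** Put $P^\circ=P-\delta I$, $S^\circ=S-\rho I$ and $W_k=(P^\circ S^\circ)^{k-1}P^\circ$. These matrices have operator norm at most one. We show by induction that
$$w_k:=\max_{i,j}\|(W_k)_{ij}\|_{L^2}\to0 .$$
The case $k=1$ is Assumption 1.

For a function $F$ of the $\varepsilon_i$, let $F^{l,b}$ be its value with $\varepsilon_l=b$, and let $D_lF=F^{l,1}-F^{l,0}$. We use two standard inequalities [15, Chapters 8–10]:

- The Efron–Stein inequality gives $\operatorname{Var}F\le\sum_l\|D_lF\|_{L^2}^2$.
- For polynomials of degree at most $k$, hypercontractivity gives $\|F\|_{L^4}\le C(k,\rho)\|F\|_{L^2}$.

Also $\|F^{l,b}\|_{L^2}\le\rho^{-1/2}\|F\|_{L^2}$. Telescoping gives
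$$D_l(W_k)_{ij}=\sum_{p=1}^{k-1}(W_p^{l,1})_{il}(W_{k-p}^{l,0})_{lj}.$$
By Hölder's inequality and hypercontractivity,
$$\|D_l(W_k)_{ij}\|_{L^2}\le C\sum_{p=1}^{k-1}w_p\,\|(W_{k-p})_{lj}\|_{L^2}.\tag{4}$$
Since $\sum_l(W_{k-p})_{lj}^2\le1$, the variance of $(W_k)_{ij}$ is at most $C\max_{p<k}w_p^2$. Its mean is
$$\mathbb E(W_k)_{ij}=\rho(1-\rho)\sum_lP^\circ_{il}\,\mathbb E\,D_l(W_{k-1})_{lj}.$$
By (4) for $k-1$ and Cauchy–Schwarz in $l$, the mean has absolute value at most $C\max_{p<k}w_p$. This completes the induction.

**Step 2: identification of the limit.** Define
$$V_0=S,\qquad V_{2j+1}=\frac{P^\circ V_{2j}}{\sqrt{\delta(1-\delta)}},\qquad V_{2j+2}=\frac{S^\circ V_{2j+1}}{\sqrt{\rho(1-\rho)}} .$$
For finitely supported $x$, let $V(x)=\sum_jx_jV_j$. From $P^2=P$ and $S^2=S$ we get the exact identities
$$PV(x)=V(\mathsf Px),\qquad SV(x)=V(\mathsf Sx),\qquad X^*=V(u_0)G.\tag{5}$$

Every polynomial in $P$ and $S$ is a linear combination of $I$, $S$ and matrices $D_1W_kD_2$ with $D_1,D_2\in\{I,S\}$. The coefficients do not depend on $n$. By Step 1, its $i$th diagonal entry is
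$$c_1\varepsilon_i+c_0(1-\varepsilon_i)+o(1)\tag{6}$$
for some constants $c_0,c_1$, in $L^2$ and uniformly in $i$.

In particular, $[x,y]=\lim\mathbb E\operatorname{tr}(V(x)^TV(y))/(\rho n)$ exists. By (5), $\mathsf P$ and $\mathsf S$ are symmetric for this form. We have $[u_0,u_0]=1$, and Step 1 gives $[u_0,u_j]=0$ for $j\ge1$. Each $u_j$ is a polynomial in $\mathsf P,\mathsf S$ applied to $u_0$, so these properties determine the form. Hence it is the inner product of $\ell^2$.

Apply (6) to $V(x)V(x)^T$. Taking traces against $S$ and $I-S$ and using (5), we obtain
$$c_1=\|\mathsf Sx\|^2,\qquad c_0=\|\mathsf S^\perp x\|^2/c^2 .$$
Given $S$, row $i$ of $V(x)G$ is Gaussian with covariance $(V(x)V(x)^T)_{ii}I_d$. As $d\to\infty$, it follows that
$$\frac{\|(V(x)G)[i]\|_2}{\sqrt d}=\varepsilon_i\|\mathsf Sx\|+(1-\varepsilon_i)\frac{\|\mathsf S^\perp x\|}c+o(1)\tag{7}$$
in $L^2$, uniformly in $i$.

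**Step 3: thresholding and uniformity.** Write $\|X\|_{(n)}=\|X\|_F/\sqrt{\rho nd}$. The function $t\mapsto(t-a)_+-(1-a/r)_+t$ is 1-Lipschitz and vanishes at $t=r$, where the second term is read as zero if $r=0$. With this observation, (7) and the law of large numbers give, in $L^2$,
$$\|V(x)G\|_{(n)}\to\|x\|,\qquad\frac{\|V(x)G\|_{2,1}}{\rho n\sqrt d}\to\|x\|_*,\qquad\big\|\eta_{a\sqrt d}(V(x)G)-V(T_ax)G\big\|_{(n)}\to0.\tag{8}$$

Let $x$ range over a bounded subset of $\operatorname{span}(u_0,\dots,u_{2k})$. The quantities in (8) are Lipschitz in $(x,a)$ with constant $C(1+\|G\|_{(n)})$. By a finite net, their maximal deviations over $x$ and $a\in[0,\bar a]$ tend to zero in $L^2$. Choose $\bar a$ so that $T_{\bar a}x=0$ on this set. For $a\ge\bar a$, the third quantity is nonincreasing in $a$. The convergence is therefore uniform over all $a\ge0$.

Finally, $\|B^TK-P/\delta\|\to0$, the map $\eta_\alpha$ is nonexpansive, and $\gamma_k,\beta_k$ are bounded. Induction over the layers, using (5) and (8), gives
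$$\mathbb E\sup_\theta\|X^{(k)}-V(x^{(k)})G\|_{(n)}^2\to0 .$$
The first two limits in (8) now prove the theorem. ∎

## B Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Assume $\|e\|=1$. Let $E$ and $O$ be the norms of its even and odd coordinates, so that $E^2+O^2=1$. The triangle inequality gives
$$\|\mathsf Pe\|=\big\|(\sqrt\delta\,e_{2j}+\sqrt{1-\delta}\,e_{2j+1})_{j\ge0}\big\|\ge\sqrt\delta\,E-\sqrt{1-\delta}\,O=g(O^2),$$
$$\|\mathsf S^\perp e\|=\big\|(\sqrt{1-\rho}\,e_{2j-1}-\sqrt\rho\,e_{2j})_{j\ge1}\big\|\ge\sqrt{1-\rho}\,O-\sqrt\rho\sqrt{E^2-e_0^2}.$$
In case (a), the second inequality yields $O^2\le\rho$. In case (b), it yields
$$\sqrt{1-\rho}\,O\le\frac{|e_0|}c+\sqrt\rho\sqrt{E^2-e_0^2}\le E\sqrt{c^{-2}+\rho}=E\sqrt{\frac\Delta{1-\rho}} .$$
Since $(1-\rho)^2=1-\Delta$, this means $O^2\le\Delta$. Both claims follow because $g$ is decreasing. ∎

*Proof of Lemma 3.* (a) If $\mathsf S^\perp z=0$, take $a=0$. Otherwise let $a$ increase from $0$ to $\|\mathsf S^\perp z\|/c$. The factor multiplying $\mathsf Sz$ stays positive, and the ratio of the two factors moves continuously from $1$ to $0$.

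(b) Assume $\|x\|=1$. The point $(\|\mathsf Sz\|,\|\mathsf S^\perp z\|)$ lies in the disc with center $(1,0)$ and radius $\sqrt{1-t}$. The tangents from the origin to this disc have slopes $\pm\sqrt{(1-t)/t}$. ∎

## C Proof of Theorem 1

We compare the trained layer with a projected gradient step, analyzed on a descent cone as in [16].

Let $x$ be the current iterate and $e=x-u_0$. The choice $\omega=1$ gives the argument $z=u_0+\mathsf Qe$. If $\|z\|_*\le1$, take $a=0$. Otherwise choose $a$ with $\|T_az\|_*=1$. Put $e'=T_az-u_0$.

The vector $z-T_az$ is $a$ times a subgradient of $\|\cdot\|_*$ at $T_az$. Hence
$$\langle z-T_az,e'\rangle\ge a(\|T_az\|_*-1)=0,$$
and therefore $\|e'\|^2\le\langle\mathsf Qe,e'\rangle\le\|e\|\,\|\mathsf Qe'\|$.

Moreover, $1\ge\|u_0+e'\|_*\ge1+e'_0+c\|\mathsf S^\perp e'\|$. Thus Lemma 2(b) applies, and $\|\mathsf Qe'\|^2\le(1-g(\Delta)^2)\|e'\|^2$. It follows that
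$$\|e'\|^2\le(1-g(\Delta)^2)\|e\|^2 .$$
The trained layer is at least as good, and the initial error is $1$. ∎

## D Proof of Theorem 2

We only use that $\beta_k=1$ and $\|x^{(k)}\|_*\le1$ for all $k$.

**Step 1: an invariant half-space.** Let $h$ be a unit vector with $\mathsf Ph=0$. Put $H=\|\mathsf S^\perp h\|$ and $E_k=\langle h,x^{(k)}-u_0\rangle$. We claim that
$$E_k\ge-h_0-cH\qquad\text{for all }k.\tag{9}$$
This holds for $E_0=-h_0$. It remains to consider layers with $E_k<E_{k-1}$.

Let $z$ be the argument of $T_{a_k}$. The gradient step does not change the inner product with $h$, so $a_k>0$. Write $F_1=\|\mathsf Sx^{(k)}\|$ and $F_0=\|\mathsf S^\perp x^{(k)}\|$. By the formula for $T_a$, there are vectors $\xi_1=\mathsf S\xi_1$ and $\xi_0=\mathsf S^\perp\xi_0$ of norm at most one with
$$x^{(k)}=z-a_k(\xi_1+c\,\xi_0)=F_1\xi_1+F_0\xi_0 .$$
The first expression and $E_k<E_{k-1}$ give $\langle h,\xi_1\rangle>-c\langle h,\xi_0\rangle$. The second then gives
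$$E_k\ge-h_0+(F_0-cF_1)\langle h,\xi_0\rangle\ge-h_0-H\max(F_0,cF_1).$$
Since $F_1+cF_0\le1$ and $c>1$, the maximum is at most $c$. This proves (9).

**Step 2: choice of $h$.** With $r=\sqrt{(1-\rho)/(2-\rho)}$, take
$$h=-\sqrt{1-r^2}\sum_{j\ge0}(-r)^j\big(\sqrt{1-\delta}\,u_{2j}-\sqrt\delta\,u_{2j+1}\big).$$
This is a unit vector with $\mathsf Ph=0$ and $-h_0=\sqrt{(1-\delta)/(2-\rho)}$. For $j\ge1$,
$$\sqrt{1-\rho}\,h_{2j-1}-\sqrt\rho\,h_{2j}=\sqrt{1-r^2}\,(-r)^{j-1}\Big(\sqrt{\delta(1-\rho)}-r\sqrt{\rho(1-\delta)}\Big).$$
The last bracket is positive because $\delta\ge\rho$, so it equals $H$. Therefore
$$-h_0-cH=\sqrt{(2-\rho)(1-\delta)}-(1-\rho)\sqrt{\delta/\rho}=-\frac{g(\Delta)}{\sqrt\rho}>0 .$$
The theorem follows from (9) and $\|x^{(k)}-u_0\|\ge E_k$. ∎

## E Proof of Theorem 3

Let $r_L$ be the minimum of $\|x^{(L)}-u_0\|^2$ in (3) with $\beta_k=1$. A layer with $a=\omega=0$ is the identity, so $r_L$ is nonincreasing. It suffices to construct, for each $\epsilon\in(0,1)$, a finite network whose output is within $3\epsilon$ of $u_0$. Building polynomials by alternating between two projections is an idea also used in quantum singular value transformation [17].

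Put $\mathsf E_t=\mathsf Q+t\mathsf P$. A layer with $a=0$ multiplies the error by $\mathsf E_{1-\omega}$. Since $\Gamma/\delta>2$, every real number is a finite product of numbers in $[1-\Gamma/\delta,1]$. By inserting such layers, we may therefore use any real step size.

Let $\mathsf A=\mathsf S\mathsf P\mathsf S$, acting on the range of $\mathsf S$. By Lemma 2(a), its spectrum lies in $[g(\rho)^2,1]$. Call a vector *reachable* if a positive multiple of it is obtained from $\mathsf Pu_0$ by finitely many maps $T_a\mathsf E_t$ with $a\ge0$ and $t\in\mathbb R$. Positive factors do not affect further reachability, because $T_{Ma}(Mx)=MT_ax$.

Since $\|\mathsf Pu_0-u_0\|^2=1-\delta$ and $\delta>\rho$, Lemma 3 shows that $\mathsf Au_0$ is reachable.

**Step 1: quadratic factors.** Let $x=\mathsf Sx\ne0$ be reachable. We claim that
$$\big(I+b\mathsf A-v\mathsf A(I-\mathsf A)\big)x\tag{10}$$
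is reachable whenever $v\ge0$ and $|b|+v\le1/2$.

We have $\mathsf S\mathsf Px=\mathsf Ax$ and $\mathsf S\mathsf Qx=(I-\mathsf A)x$. Moreover,
$$\|\mathsf S^\perp\mathsf Px\|^2=\|\mathsf S^\perp\mathsf Qx\|^2=\langle\mathsf Ax,(I-\mathsf A)x\rangle\le\max\big(\|\mathsf Ax\|^2,\|(I-\mathsf A)x\|^2\big).$$
As $c>1$, one of $\mathsf Px$ and $\mathsf Qx$ is separated. Separation is an open condition and is invariant under nonzero scaling. Hence $\mathsf E_{t_1}x$ is separated for some $t_1<0$, chosen close to $0$ or of large modulus. Set
$$t_2=\frac{1+b}{t_1}<0,\qquad\vartheta=1-\frac v{(1-t_1)(1-t_2)}\in[0,1].$$
We have $\mathsf S^\perp\mathsf E_{t_1}x=-(1-t_1)\mathsf S^\perp\mathsf Px$. By Lemma 3(a), the vector
$$z=\mathsf E_{t_2}(\mathsf S+\vartheta\mathsf S^\perp)\mathsf E_{t_1}x=x+b\mathsf Px+\frac v{1-t_2}\mathsf E_{t_2}\mathsf S^\perp\mathsf Px$$
is reachable. Since $\|\mathsf E_{t_2}\|\le1-t_2$, we get $\|z-x\|\le\|x\|/2$. By Lemma 3, $z$ is separated and $\mathsf Sz$ is reachable and nonzero. Finally, $\mathsf S\mathsf E_{t_2}\mathsf S^\perp=-(1-t_2)\mathsf S\mathsf P\mathsf S^\perp$, so $\mathsf Sz$ is the vector (10).

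**Step 2: an approximate inverse.** By the Weierstrass theorem, there is a real polynomial $\phi$ with $\phi(0)=0$ and $|\lambda e^{\phi(\lambda)}-1|\le\epsilon/2$ on $[g(\rho)^2,1]$. For large $N$, the polynomial $p=(1+\phi/N)^N$ satisfies $|\lambda p(\lambda)-1|\le\epsilon$ there and has no complex zero of modulus at most $10$.

As $p(0)=1$, it is a product of factors $1-\lambda/\zeta$ for real zeros and $(1-\lambda/\zeta)(1-\lambda/\bar\zeta)$ for nonreal zeros. Each has the form $1+b\lambda-v\lambda(1-\lambda)$:

- For a real zero, $v=0$ and $b=-1/\zeta$.
- For a conjugate pair, $v=|\zeta|^{-2}$ and $b=v-2\operatorname{Re}(1/\zeta)$.

In both cases Step 1 applies. Hence $y=p(\mathsf A)\mathsf Au_0$ is reachable, with $y=\mathsf Sy$ and $\|y-u_0\|\le\epsilon$.

**Step 3: realization by the network.** Let the maps $T_{a_j}\mathsf E_{t_j}$, $j=1,\dots,J$, send $\mathsf Pu_0$ to $\sigma y$ with $\sigma>0$. In (3), first take step size $M$ and threshold $0$, which gives $x_0=M\mathsf Pu_0$. Then use step sizes $1-t_j$ and thresholds $Ma_j$. The resulting iterates satisfy
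$$\frac{x_j}M=T_{a_j}\Big(\mathsf E_{t_j}\frac{x_{j-1}}M+\frac{1-t_j}M\mathsf Pu_0\Big).$$
By continuity, $x_J/M\to\sigma y$ as $M\to\infty$.

Add a last layer with step size $0$ and threshold $\|\mathsf Sx_J\|-1$. For large $M$ this threshold is positive and removes $\mathsf S^\perp x_J$, which has norm $o(M)$. The output is $\mathsf Sx_J/\|\mathsf Sx_J\|$. It converges to $y/\|y\|$, which is within $2\epsilon$ of $u_0$. A sufficiently large $M$ completes the construction. ∎

## F Proof of Theorem 4

Let $x$ be the current iterate, put $h=\mathsf Q(x-u_0)$, and suppose $\|h\|^2\le1-\delta$. This holds for $x=0$. The choice $\omega=1$ gives $z=u_0+h$. By Lemma 3(b), $\mathsf Sz\ne0$ and $\|\mathsf S^\perp z\|\le c\sqrt q\,\|\mathsf Sz\|$. Choose
$$a=\min\Big(\frac{\|\mathsf S^\perp z\|}c,\frac{\|\mathsf Sz\|}2\Big),\qquad\beta=\Big(1-\frac a{\|\mathsf Sz\|}\Big)^{-1}\in[1,2].$$
Then $\beta T_az=\mathsf Sz+\vartheta\mathsf S^\perp z$. Either $\vartheta=0$, or
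$$0\le\vartheta=2-\frac{c\|\mathsf Sz\|}{\|\mathsf S^\perp z\|}\le2-\frac1{\sqrt q}\le\sqrt q .$$

Lemma 2(a) gives $\|\mathsf S\mathsf Q\|^2=\|\mathsf Q\mathsf S\|^2\le1-g(\rho)^2$. Hence $\|\mathsf S^\perp h\|\ge g(\rho)\|h\|$, and
$$\|\beta T_az-u_0\|^2=\|h\|^2-(1-\vartheta^2)\|\mathsf S^\perp h\|^2\le\big(1-(1-q)g(\rho)^2\big)\|h\|^2 .$$
The trained layer is at least as good. Its squared error is in particular at most $1-\delta$, so the argument repeats. Since $\|h\|\le\|x-u_0\|$, the claim follows. ∎

## G Proof of Theorem 6

Write $E_k=X^{(k)}-X^*$. There are subgradients $\Xi_k$ of $\|\cdot\|_{2,1}$ at $X^{(k)}$, with $\|\Xi_k\|_F\le\sqrt n$, such that
$$E_k=(I-\gamma_kP)E_{k-1}-\alpha_k\Xi_k,\qquad QX^{(k)}=-\sum_{j\le k}\alpha_jQ\Xi_j.\tag{11}$$

Consider a layer with $\gamma=1$. It thresholds $Z=X^*+QE_k$. Put $\psi_k=\|Z\|_{2,1}-\|X^*\|_{2,1}$. The subgradient inequality and $\|\eta_\alpha(Z)\|_{2,1}\ge\|Z\|_{2,1}-n\alpha$ give
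$$\|\eta_\alpha(Z)-X^*\|_F^2\le\|QE_k\|_F^2-2\alpha\psi_k+2n\alpha^2.\tag{12}$$
If $X^*$ solves (1) almost surely, then $\psi_k\ge0$. Comparing the trained layer with $\alpha=\mathbb E\psi_k/(2n)$ yields
$$\mathcal R_k-\mathcal R_{k+1}\ge\mathbb E\|PE_k\|_F^2+\frac{(\mathbb E\psi_k)^2}{2n}.\tag{13}$$

**(a)** By (13), $PE_k$ and $\psi_k$ tend to zero in probability. Fix $\epsilon>0$. By uniqueness, convexity and compactness,
$$\inf\big\{\|X^*+H\|_{2,1}-\|X^*\|_{2,1}:\ KH=0,\ \|H\|_F\ge\epsilon\big\}>0$$
almost surely. Hence $QE_k\to0$ in probability. The $E_k$ are bounded in $L^2$, so they tend to zero in $L^1$.

**(b)** Suppose that $X^*$ fails to solve (1) with positive probability. Using a countable dense subset of the kernel, we find a deterministic $H$ with $KH=0$ and an $\epsilon>0$ such that the event
$$\mathcal E=\{\|X^*+H\|_{2,1}\le\|X^*\|_{2,1}-\epsilon\}$$
has positive probability. On $\mathcal E$,
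$$\langle H,\Xi_j\rangle\le\|X^{(j)}+H\|_{2,1}-\|X^{(j)}\|_{2,1}\le-\epsilon+2\sqrt n\|E_j\|_F .$$
Thus $\mathbb E[-\langle H,\Xi_j\rangle1_{\mathcal E}]\ge\epsilon\,\mathbb P(\mathcal E)/2$ for large $j$. By (11), the sums of these terms weighted by $\alpha_j$ equal $\mathbb E[\langle H,X^{(k)}\rangle1_{\mathcal E}]$, which is bounded in $k$. Hence $\sum_j\alpha_j<\infty$.

Now (11) implies $\|QX^*\|_F\le\sqrt n\sum_j\alpha_j$ almost surely. This is impossible, since for some support of positive probability $QX^*$ is a nonzero Gaussian matrix.

**(c)** Constants may depend on the fixed problem and on $\Gamma$. By compactness, the null space property gives $\kappa\in(0,\sqrt n]$ with $\psi_k\ge\kappa\|QE_k\|_F$. So (13) implies
$$m_k:=\mathbb E\|E_k\|_F\le C\sqrt{\mathcal R_k-\mathcal R_{k+1}} .$$
We have $\|\Xi_k\|_F\ge1$ whenever $X^{(k)}\ne0$. By (a), the probability of this event is bounded away from zero for large $k$. Hence (11) gives $\alpha_k\le C(m_{k-1}+m_k)$ for large $k$. By Cauchy–Schwarz on dyadic intervals,
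$$A_k:=\sum_{j\le k}\alpha_j\le C+C\sum_{i\le\log_2k}\sqrt{2^i\mathcal R_{2^i}} .$$

Suppose $\sum_k\mathcal R_k<\infty$. As $\mathcal R_k$ is nonincreasing, $\sum_i2^i\mathcal R_{2^i}<\infty$, and therefore $A_k=o(\sqrt{\log k})$. But (11) and the Gaussian tail of $QX^*$ then give
$$\mathcal R_k\ge\mathbb P\big(\|QX^*\|_F\ge1+\sqrt nA_k\big)\ge k^{-o(1)},$$
a contradiction.

For the end-to-end bound we use geometrically decreasing thresholds, as in subgradient methods for sharp functions [18]. Put
$$M_k=\sqrt L\,\Big(1-\frac{\kappa^2}{2n}\Big)^{k/2},\qquad\gamma_{k+1}=1,\qquad\alpha_{k+1}=\frac{\kappa M_k}{2n}.$$
With $t=\|QE_k\|_F$, the right side of (12) is at most $t^2-2\alpha_{k+1}\kappa t+2n\alpha_{k+1}^2$. This convex function is at most $M_{k+1}^2$ at both ends of $[0,M_k]$. By induction, $\|X^*\|_F\le\sqrt L$ implies $\|E_L\|_F\le M_L$.

If $\|X^*\|_F>\sqrt L$, then (11) gives $\|E_L\|_F\le\|X^*\|_F+\sqrt n\sum_j\alpha_j\le C\|X^*\|_F$. By the Gaussian tail bound, this event contributes at most $Ce^{-L/C}$ to the expected loss. Since also $M_L^2\le Ce^{-L/C}$, the proof is complete. ∎
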